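# A Single-Loop Riemannian Algorithm Solves Fair PCA Globally on Every Solid Convex Class with an Exact Relaxation

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair principal component analysis (FPCA) seeks an $r$-dimensional subspace that maximizes the smallest variance retained among $n$ groups. Single-loop Riemannian methods for FPCA are cheap, but their complexity bounds concern stationary points. Semidefinite relaxation (SDR) can certify global optimality, but it works with a full matrix variable. This paper connects the two approaches.

Consider any closed convex cone of symmetric matrices that contains $\pm I$ and is solid, i.e., has non-empty interior. Suppose that SDR is exact at rank $r$ whenever all group covariance matrices lie in this cone. We prove that, given one interior point of the cone, a variant of the alternating Riemannian/projected gradient descent ascent (ARPGDA) algorithm finds a **global** $\varepsilon$-optimal subspace of every such instance in $\mathcal O(\varepsilon^{-1})$ iterations. The guarantee holds for the last iterate and for any number of groups, and it covers instances with exponentially many spurious local maximizers.

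The proof shows that SDR is exact on such a cone if and only if the $r$-th and $(r+1)$-th eigenvalues never meet in its interior. We also determine all such cones that contain the Toeplitz matrices and are exact at every rank. Up to time reversal, they lie in one explicit cone, which includes the covariance matrices of damped sinusoids.

## 1. Introduction

Principal component analysis (PCA) maximizes the variance retained over a whole dataset, so it may represent some groups of samples much worse than others. FPCA addresses this by optimizing for the worst group [2, 3]. The same problem arises in filter design [4] and, for $r=1$, in multicast beamforming [5].

FPCA is NP-hard in general [3], and most of its global guarantees come from SDR. The relaxation is exact for two groups [3] (see also [6, 7]) and for orthogonal targets under a non-degeneracy condition [4]. For $r=1$, it is exact for far-field uniform linear arrays [5] and for matrices with non-negative off-diagonal entries [8]. It is also exact if the least favorable mixture of the covariance matrices has an eigengap [9]; a related condition appears in [10]. However, SDR uses a $d\times d$ variable for data of dimension $d$, which is costly when $d$ is large.

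The alternative is to work with a $d\times r$ variable. Xu, Jiang, Pu, Liu, and So [1] wrote FPCA as a non-convex linear minimax problem on the Stiefel manifold. Their ARPGDA algorithm reaches an $\varepsilon$-stationary point in $\mathcal O(\varepsilon^{-3})$ iterations. Later work extended this framework [11] and obtained optimal rates for Euclidean non-convex concave problems [12, 13]. These results also concern stationarity, which says little about the quality of the subspace. Stronger guarantees for such low-rank methods are known when there are no spurious local solutions, as for orthogonal targets [4], or, for related problems, when the method starts near a solution with an eigengap [14, 15]. Yet ARPGDA often reached the SDR bound in the experiments of [1].

This raises the question of when an iteration as cheap as ARPGDA can be guaranteed to do as well as SDR. We answer it for *solid classes*: closed convex cones of symmetric matrices that contain $\pm I$ and have non-empty interior. Our results are as follows.

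1. We add a vanishing linear "tilt" and an extrapolation step to ARPGDA. If the tilt opens an eigengap proportional to its weight, then the last iterate converges to the global optimal value at the rate $\mathcal O(1/k)$ (Theorem 1).
2. On a solid class, SDR is exact at rank $r$ if and only if $\lambda_r>\lambda_{r+1}$ throughout the interior. In that case, every normalized interior point is a suitable tilt (Theorem 2). Thus, whenever SDR solves a solid class, so does the single-loop algorithm.
3. A solid class that contains all Toeplitz matrices is exact at every rank if and only if, up to time reversal, it lies in an explicit cone of *fading* matrices (Theorem 3).

These results do not come from a benign landscape. The fading cone contains instances with $r=1$ and $2^d-2$ arbitrarily poor local maximizers (Section 4.3). The constant in our rate depends on $r$, on the scale of the data, and on how far the tilt lies inside the class.

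Several ingredients come from earlier work. The extrapolation step and its quadratic energy are from convex primal-dual splitting [16, 17]. Bounding successive differences under a regularization weight of order $1/k$ follows the analysis of Halpern-type iterations [18]. Eigenvalue multiplicities were linked to the convexity of joint numerical ranges in [19]. Our inequality (19) is a finite-dimensional version of the argument by which Gérard and Kappeler separate the eigenvalues of the Benjamin–Ono Lax operator [20, Proposition 2.1]. To our knowledge, the global rate in Theorem 1, the equivalence in Theorem 2, and the classification in Theorem 3 are new.

## 2. FPCA, Minimax Reformulation, and Relaxation

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the spectral norm. Fix $1\le r<d$. For a symmetric matrix $B$ with eigenvalues $\lambda_1(B)\ge\dots\ge\lambda_d(B)$, let

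$$\Lambda_r(B):=\sum_{j=1}^r\lambda_j(B),\qquad \operatorname{gap}_r(B):=\lambda_r(B)-\lambda_{r+1}(B).$$

Group $i$ has data matrix $X_i$ and covariance matrix $A_i=X_iX_i^T\succeq0$. Let $\mathcal S=\{U\in\mathbb R^{d\times r}:U^TU=I_r\}$, and let $\Delta\subset\mathbb R^n$ be the standard simplex. Put $f_i(U)=\langle A_i,UU^T\rangle$, $f=(f_1,\dots,f_n)$, and $A(w)=\sum_i w_iA_i$ for $w\in\mathbb R^n$. The FPCA problem is

$$\Phi^*:=\max_{U\in\mathcal S}\Phi(U),\qquad \Phi(U):=\min_i f_i(U)=\min_{y\in\Delta}\langle A(y),UU^T\rangle. \tag{1}$$

Its relaxation is

$$\Phi_{\rm SDR}:=\max_{Z\in\mathcal F}\min_i\langle A_i,Z\rangle,\qquad \mathcal F:=\{Z:0\preceq Z\preceq I,\ \operatorname{tr}Z=r\}. \tag{2}$$

We say that SDR is *exact* if $\Phi^*=\Phi_{\rm SDR}$. By Ky Fan's principle, $\Lambda_r(B)=\max_{Z\in\mathcal F}\langle B,Z\rangle$. Hence, for all $U\in\mathcal S$ and $y\in\Delta$,

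$$\Phi(U)\le\Phi^*\le\Phi_{\rm SDR}\le\Lambda_r(A(y)). \tag{3}$$

We measure the scale of the data by $L:=\Lambda_r(\sum_iA_i^2)^{1/2}$, which is half of the constant $L_2$ in [1]. We exclude the trivial case $L=0$. Since $\sum_i\|A_iU\|^2\le L^2$, for all $w\in\mathbb R^n$ and $U\in\mathcal S$ we have

$$\|A(w)U\|\le L\|w\|,\qquad \|A(w)\|_2\le L\|w\|,\qquad \|f(U)\|\le L\sqrt r. \tag{4}$$

The first bound follows from the Cauchy–Schwarz inequality. The second follows by choosing a column of $U$ to be an extreme eigenvector of $A(w)$. The third follows from $\langle w,f(U)\rangle=\langle A(w)U,U\rangle$.

## 3. Proposed Tilted ARPGDA Algorithm

This section presents the algorithm and proves its global rate under an eigengap condition. Section 4 shows when that condition holds.

### 3.1. Proposed Algorithm

ARPGDA regularizes only the weights $y$. We also regularize the subspace, using a fixed matrix $0\preceq C\preceq I$ that we call the *tilt*. For $\tau\in(0,1]$, consider

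$$\max_{U\in\mathcal S}\min_{y\in\Delta}\ \frac{1-\tau}{2L}\langle A(y),UU^T\rangle+\frac\tau2\langle C,UU^T\rangle+\frac\tau2\|y\|^2 .$$

At $\tau=1$, this problem is solved by the leading eigenvectors of $C$ and uniform weights. At $\tau=0$, it is (1) up to scaling. The algorithm starts from the solution at $\tau=1$ and lowers $\tau$ at every iteration. Given a parameter $\kappa>0$, set

$$s=\frac14,\qquad k_0=\frac{4\cdot10^4\sqrt r}{\kappa^2},\qquad \tau_k=\frac{k_0}{k+k_0},$$

$$B_k=\frac{1-\tau_k}{L}A(y_k)+\tau_kC,\qquad h_k=\frac{1-\tau_k}{2L}f(U_k).$$

The subspace takes one Riemannian gradient step with the polar retraction:

$$V_k=s(I-U_kU_k^T)B_kU_k,\qquad U_{k+1}=(U_k+V_k)(I_r+V_k^TV_k)^{-1/2}. \tag{5}$$

The weights then take one projected gradient step with extrapolation:

$$p_k=y_k-s(\tau_ky_k+2h_{k+1}-h_k),\qquad y_{k+1}=\mathcal P_\Delta(p_k), \tag{6}$$

where $\mathcal P_\Delta$ is the Euclidean projection onto $\Delta$.

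> **Algorithm 1: Tilted ARPGDA for problem (1)**
>
> **Step 1.** Input $C$ and $\kappa$. Let $U_0$ consist of $r$ leading orthonormal eigenvectors of $C$. Set $y_0=(1/n,\dots,1/n)$ and $k=0$.
>
> **Step 2.** Compute $U_{k+1}$ from (5).
>
> **Step 3.** Compute $y_{k+1}$ from (6).
>
> **Step 4.** Set $k\leftarrow k+1$. If $5rL\tau_k\le\varepsilon$, return $(U_k,y_k)$. Otherwise, go to Step 2.

With $N$ samples in total, an iteration costs $\mathcal O(Nrd+r^2d+n\log n)$ operations, as in ARPGDA, plus one product $CU_k$. For each explicit tilt in Section 4, this product does not change the order of the cost.

### 3.2. Iteration Complexity

We measure progress by a certificate of global optimality.

**Definition 1.** A pair $(U,y)\in\mathcal S\times\Delta$ is *$\varepsilon$-optimal* if

$$\mathcal G(U,y):=\Lambda_r(A(y))-\Phi(U)\le\varepsilon.$$

By (3), such a pair satisfies $\Phi(U)\ge\Phi_{\rm SDR}-\varepsilon\ge\Phi^*-\varepsilon$.

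**Assumption 1.** For all $y\in\Delta$ and $\tau\in(0,1]$,

$$\operatorname{gap}_r\Big(\frac{1-\tau}{L}A(y)+\tau C\Big)\ge\kappa\tau .$$

The assumption allows the matrices $A(y)$ themselves to have no eigengap, even at the optimal weights.

**Theorem 1.** *Let $0\preceq C\preceq I$, $\kappa>0$, and $k\ge0$. If the iterates (5)–(6), initialized as in Algorithm 1, satisfy $\operatorname{gap}_r(B_j)\ge\kappa\tau_j$ for $j=0,\dots,k$, then*

$$\mathcal G(U_k,y_k)\le5rL\tau_k. \tag{7}$$

*In particular, under Assumption 1, SDR is exact and $(U_k,y_k)$ is $\varepsilon$-optimal for every*

$$k\ge\frac{2\cdot10^5\,r^{3/2}L}{\kappa^2\,\varepsilon}.$$

The proof does not track the distance to the solution of the regularized problem. It shows instead that the steps stay smaller than a fixed fraction of the eigengap. The linearized iteration then contracts the steps enough to absorb both the curvature of the manifold and the change in $\tau_k$. We have not optimized the numerical constants.

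*Proof.* After dividing the $A_i$ by $L$, we may assume that $L=1$. By (4), $0\preceq A(y)\preceq I$ for $y\in\Delta$, and so $0\preceq B_j\preceq I$. Since $B_0=C$, we have $\kappa\le\operatorname{gap}_r(C)\le1$.

Set $\tau_{-1}=1$, $U_{-1}=U_0$, and $y_{-1}=y_0$. Then $V_{-1}=0$ and $h_{-1}=h_0=0$, so (5) and (6) also hold at index $-1$. Define

$$w_j=y_j-y_{j-1},\qquad \delta_j=\tau_{j-1}-\tau_j,\qquad \rho_j=\frac{\kappa\tau_j}{200}\le\frac1{200}.$$

Since $0\le\delta_{j+1}\le\tau_j^2/k_0$, we have

$$\sqrt r\,\delta_{j+1}\le\rho_j^2\qquad(j\ge-1). \tag{8}$$

Define the linear map $K_j:\mathbb R^{d\times r}\to\mathbb R^n$ by $(K_jW)_i=(1-\tau_j)\langle A_iU_j,W\rangle$. Its adjoint is $K_j^*w=(1-\tau_j)A(w)U_j$, so its operator norm is at most $1$.

**Step 1: Elementary estimates.** Let $R_j=U_{j+1}-U_j-V_j$. By (5),

$$R_j=U_{j+1}\big(I_r-(I_r+V_j^TV_j)^{1/2}\big),\qquad \|U_{j+1}-U_j\|^2=2r-2\operatorname{tr}(I_r+V_j^TV_j)^{-1/2}.$$

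Therefore

$$\|R_j\|\le\tfrac12\|V_j\|^2,\qquad \|U_{j+1}-U_j\|\le\|V_j\|. \tag{9}$$

Put $D=U_{j+1}-U_j$. For a unit vector $w\in\mathbb R^n$,

$$\tfrac12\langle w,f(U_{j+1})-f(U_j)\rangle-\langle A(w)U_j,V_j\rangle=\langle A(w)U_j,R_j\rangle+\tfrac12\langle A(w)D,D\rangle .$$

The right-hand side is at most $\|V_j\|^2$ by (4) and (9). Also,

$$h_{j+1}-h_j=\tfrac{1-\tau_j}2\big(f(U_{j+1})-f(U_j)\big)+\tfrac{\delta_{j+1}}2f(U_{j+1}).$$

Together with (4) and (8), this gives

$$\|h_{j+1}-h_j-K_jV_j\|\le\|V_j\|^2+\tfrac12\rho_j^2. \tag{10}$$

**Step 2: The induction hypothesis.** Define the squared step length and the energy by

$$z_j^2=\|V_j\|^2+\|w_{j+1}\|^2,\qquad E_j=z_j^2+2s\langle K_jV_j,w_{j+1}\rangle .$$

They satisfy $\frac34z_j^2\le E_j\le\frac54z_j^2$. Define also the *separation*

$$\sigma(U,B):=\lambda_{\min}(U^TBU)-\max\{x^TBx:\|x\|=1,\ U^Tx=0\}, \tag{11}$$

and let $\sigma_j=\sigma(U_j,B_j)$. We claim that, for $j=-1,\dots,k$,

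$$E_j\le\rho_j^2\qquad\text{and}\qquad\sigma_j\ge\kappa\tau_j/2. \tag{12}$$

This holds for $j=-1$, because $E_{-1}=0$ and $\sigma_{-1}=\operatorname{gap}_r(C)$.

Now let $0\le j\le k$ and assume (12) at $j-1$. In Steps 3–5, the symbols $U,V,R,B,\tau,\rho$ carry the index $j-1$, and $U',V',B'$ carry the index $j$. We also write

$$w=w_j,\quad w'=w_{j+1},\quad K=K_j,\quad Q=I-UU^T,\quad Q'=I-U'U'^T,\quad \gamma=\kappa\tau=200\rho.$$

The hypothesis gives $\|V\|,\|w\|\le1.2\rho$.

**Step 3: Recursions for the steps.** Let $S=U^TBU$, and define a self-adjoint operator on $\mathbb R^{d\times r}$ by

$$\mathcal HW=QWS-QBQW+UU^TW .$$

Its eigenvalues are $1$ and the differences between an eigenvalue of $S$ and an eigenvalue of the compression of $B$ to the range of $Q$. By (12) at $j-1$, they all lie in $[\gamma/2,1]$.

We have $BU=US+V/s$ and $BV=QBV+UV^TV/s$. Since $Q'(U+V)=0$, we also have $Q'U=-Q'V$. Expanding $U'=U+V+R$ therefore gives

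$$sQ'BU'=Q'\big(V-s\mathcal HV-VV^TV+sBR\big).$$

Moreover,

$$B'-B=(1-\tau_j)A(w)+\delta_j\big(A(y_{j-1})-C\big),\qquad \|A(y_{j-1})-C\|_2\le1. \tag{13}$$

Since $V'=sQ'B'U'$, it follows that

$$V'=Q'\big((I-s\mathcal H)V+sK^*w+\xi\big), \tag{14}$$

where, by (8) and (9),

$$\|\xi\|\le\|V\|^3+\tfrac s2\|V\|^2+s\rho^2\le\tfrac12\rho^2 .$$

In particular, $\|V'\|\le1.2\rho+0.3\rho+\frac12\rho^2\le1.6\rho$.

For the weights, (6) gives

$$p_j-p_{j-1}=(1-s\tau)w+s\delta_jy_j-s\big(2(h_{j+1}-h_j)-(h_j-h_{j-1})\big).$$

By (4) and (9), the operator norm of $K_j-K_{j-1}$ is at most $\|V\|+\delta_j$. Hence

$$\|(K_j-K_{j-1})V\|\le1.5\rho^2. \tag{15}$$

Applying (10) at $j$ and $j-1$, and then (15), we obtain

$$p_j-p_{j-1}=(1-s\tau)w-sK(2V'-V)+\eta, \tag{16}$$

where

$$\|\eta\|\le s\rho^2\big(1+2(1.6^2+0.5)+(1.2^2+0.5)+1.5\big)\le3\rho^2 .$$

Since $\mathcal P_\Delta$ is non-expansive, $\|w'\|\le1.2\rho+1.1\rho+3\rho^2\le2.4\rho$.

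**Step 4: The energy contracts.** Take the inner product of (14) with $V'=Q'V'$. For the weights, combine (16) with the firm non-expansiveness bound $\|w'\|^2\le\langle w',p_j-p_{j-1}\rangle$. This yields

$$\begin{aligned}
\|V'\|^2&=\langle V',(I-s\mathcal H)V\rangle+s\langle KV',w\rangle+\langle V',\xi\rangle,\\
\|w'\|^2&\le(1-s\tau)\langle w',w\rangle-s\langle K(2V'-V),w'\rangle+\langle w',\eta\rangle .
\end{aligned}$$

Both $I-s\mathcal H$ and $(1-s\tau)I$ have their spectra in $[\frac34,1-\frac\gamma8]$. Any self-adjoint $M$ with this property satisfies

$$2\langle a,Mb\rangle\le(1-\tfrac\gamma8)(\|a\|^2+\|b\|^2)-\tfrac34\|a-b\|^2 .$$

The coupling terms obey the identity

$$\langle KV',w\rangle-\langle K(2V'-V),w'\rangle=\langle KV,w\rangle-\langle KV',w'\rangle-\langle K(V'-V),w'-w\rangle .$$

Add the relations for $\|V'\|^2$ and $\|w'\|^2$ and multiply by $2$. The last coupling term contributes at most $s(\|V'-V\|^2+\|w'-w\|^2)$, which is absorbed because $s\le\frac34$. The error terms contribute at most $2(1.6)(0.5)\rho^3+2(2.4)(3)\rho^3=16\rho^3$. Thus

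$$E_j\le(1-\tfrac\gamma8)z_{j-1}^2+2s\langle KV,w\rangle+16\rho^3 .$$

By (15), replacing $K$ with $K_{j-1}$ here costs at most $0.9\rho^3$. Using $z_{j-1}^2\ge\frac45E_{j-1}$ and $\gamma=200\rho$, we get

$$E_j\le(1-20\rho)E_{j-1}+17\rho^3\le(1-3\rho)\rho^2 .$$

By (8) and $\rho\le\tau$, we have $\rho_j/\rho=1-\delta_j/\tau\ge1-\rho$. Hence $\rho_j^2\ge(1-2\rho)\rho^2\ge E_j$, which is the first half of (12).

**Step 5: The separation persists.** Since $B\succeq0$, the maximum in (11) equals $\lambda_1(QBQ)$, and likewise for $B'$. We have $\|Q'-Q\|_2\le2\|V\|$ by (9) and $\|B'-B\|_2\le\|w\|+\delta_j$ by (13). Weyl's inequality gives

$$\sigma_j\ge\sigma_{j-1}-6\|V\|-2(\|w\|+\delta_j)\ge100\rho-10\rho>0 .$$

Let $\widetilde B_j=B_j-(U_jV_j^T+V_jU_j^T)/s$ be the block-diagonal part of $B_j$ with respect to the range of $U_j$ and its complement. Because $\sigma_j>0$, the columns of $U_j$ span the leading $r$-dimensional eigenspace of $\widetilde B_j$, and $\operatorname{gap}_r(\widetilde B_j)=\sigma_j$. Moreover, $\|B_j-\widetilde B_j\|_2=\|V_j\|_2/s\le6.4\rho$. Hence

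$$\sigma_j\ge\operatorname{gap}_r(B_j)-12.8\rho\ge\kappa\tau_j-12.8\rho\ge\kappa\tau_j/2,$$

where we used $\kappa\tau_j=200\rho_j\ge199\rho$. This completes the proof of (12).

**Step 6: Small steps imply global optimality.** From now on, let $\tau=\tau_k$ and $\rho=\rho_k$. By (12), $\|V_k\|,\|w_{k+1}\|\le1.2\rho$.

The positive eigenvalues of $B_k-\widetilde B_k$ are the non-zero singular values of $V_k/s$. By subadditivity of $\Lambda_r$ and $\sigma_k>0$,

$$\Lambda_r(B_k)\le\Lambda_r(\widetilde B_k)+\sqrt r\,\|V_k\|/s\le\langle B_k,U_kU_k^T\rangle+4.8\sqrt r\rho .$$

Since $0\preceq C\preceq I$, this implies

$$(1-\tau)\big(\Lambda_r(A(y_k))-\langle y_k,f(U_k)\rangle\big)\le r\tau+4.8\sqrt r\rho. \tag{17}$$

Next, (6) gives $p_k-y_{k+1}=-s(h_k+q)$, where $q=w_{k+1}/s+\tau y_k+2(h_{k+1}-h_k)$. By (10), $\|q\|\le\tau+7.3\rho$. The optimality condition of the projection is $\langle h_k+q,\,y-y_{k+1}\rangle\ge0$ for all $y\in\Delta$. As $\Delta$ has diameter at most $\sqrt2$, it follows that

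$$\langle h_k,y_k-y\rangle\le\sqrt2\,\|q\|+\|h_k\|\,\|w_{k+1}\| .$$

Maximizing over $y\in\Delta$ and using $\|h_k\|\le\sqrt r/2$, we obtain

$$(1-\tau)\big(\langle y_k,f(U_k)\rangle-\Phi(U_k)\big)\le2\sqrt2(\tau+7.3\rho)+1.2\sqrt r\rho. \tag{18}$$

Add (17) and (18), and use $\rho\le\tau/200$:

$$(1-\tau)\,\mathcal G(U_k,y_k)\le(r+0.03\sqrt r+2.94)\tau\le4r\tau .$$

Finally, $\mathcal G(U_k,y_k)\le\Lambda_r(A(y_k))\le r$, so $\mathcal G(U_k,y_k)\le5r\tau$. This is (7).

Under Assumption 1, (7) holds for every $k$. The iteration bound follows from $\tau_k\le k_0/k$. Letting $k\to\infty$ in (3) gives $\Phi^*=\Phi_{\rm SDR}$. ∎

## 4. Classes on Which the Algorithm Converges Globally

We first show that, on a solid class, exactness of SDR already implies Assumption 1. We then classify the exact solid classes that contain all stationary signals, and give examples.

### 4.1. Exactness and Eigenvalue Crossings

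**Definition 2.** A *class* is a closed convex cone $\mathcal C$ of symmetric $d\times d$ matrices that contains $I$ and $-I$. It is *solid* if it has non-empty interior. An *instance from $\mathcal C$* is a finite list of positive semidefinite matrices in $\mathcal C$, of any length. The class is *$r$-exact* if SDR is exact at rank $r$ for every instance from $\mathcal C$.

Thus, a class is closed under rescaling a group, merging groups, and changing the level of white noise. For $A\in\mathcal C$, let $\varrho(A)$ be the distance in spectral norm from $A$ to the complement of $\mathcal C$.

**Theorem 2.** *For a solid class $\mathcal C$ and $1\le r<d$, the following are equivalent.*

- *(a) $\mathcal C$ is $r$-exact.*
- *(b) $\operatorname{gap}_r(A)>0$ for every $A\in\operatorname{int}\mathcal C$.*
- *(c) For every $C\in\operatorname{int}\mathcal C$ with $0\preceq C\preceq I$, every instance from $\mathcal C$ satisfies Assumption 1 with $\kappa=2\varrho(C)$.*

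*If these conditions hold, then Algorithm 1 with any such $C$ and $\kappa$ returns an $\varepsilon$-optimal pair for every instance from $\mathcal C$ within $\lceil5\cdot10^4\,r^{3/2}L/(\varrho(C)^2\varepsilon)\rceil$ iterations.*

*Proof.* **(a) ⇒ (b).** Suppose that $H\in\operatorname{int}\mathcal C$ and $\operatorname{gap}_r(H)=0$. Then two distinct rank-$r$ orthogonal projections maximize $\langle H,\cdot\rangle$ over $\mathcal F$. Their midpoint $Z$ is also a maximizer. It is not a rank-$r$ projection, because $\|Z\|^2<r$.

Choose a basis $\{N_l\}$ of the symmetric matrices, scaled so that $H\pm N_l\in\mathcal C$ for all $l$. For a large number $m$, consider the instance

$$A_l^\pm=H\pm N_l+\frac{m-\langle H\pm N_l,Z\rangle}{r}\,I .$$

These matrices lie in $\mathcal C$, are positive semidefinite, and satisfy $\langle A_l^\pm,Z\rangle=m$. Hence $\Phi_{\rm SDR}\ge m$. By (a), some rank-$r$ projection $P$ satisfies $\langle A_l^\pm,P\rangle\ge m$ for all $l$ and both signs. Since $\operatorname{tr}P=\operatorname{tr}Z$, this means that

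$$|\langle N_l,P-Z\rangle|\le\langle H,P-Z\rangle\le0\qquad\text{for all }l.$$

So $P=Z$, a contradiction.

**(b) ⇒ (c).** Let $A\in\mathcal C$ and $g=\operatorname{gap}_r(A)$. Let $P$ project onto $r$ leading eigenvectors of $A$. The matrix $A-\frac g2(2P-I)$ has zero gap and lies at spectral distance $g/2$ from $A$. By (b), it is not interior to $\mathcal C$. Therefore

$$\operatorname{gap}_r(A)\ge2\varrho(A)\qquad\text{for all }A\in\mathcal C .$$

By convexity, $\varrho((1-\tau)A+\tau C)\ge\tau\varrho(C)$ for all $A\in\mathcal C$. Taking $A=A(y)/L$ gives (c).

**(c) ⇒ (a).** Any interior point can be shifted by a multiple of $I$ and rescaled so that $0\preceq C\preceq I$. Theorem 1 then gives exactness and the iteration bound. ∎

The guarantee degrades gradually outside an exact solid class. Suppose that each $A_i$ is within spectral distance $\nu$ of $\mathcal C$, and run Algorithm 1 with $\kappa=\varrho(C)$. Weyl's inequality gives $\operatorname{gap}_r(B_j)\ge2\tau_j\varrho(C)-2\nu/L$. So (7) remains valid while $\tau_k\ge2\nu/(L\varrho(C))$, that is, until its right-hand side reaches $10r\nu/\varrho(C)$.

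### 4.2. Classes That Contain All Stationary Signals

In signal processing, the $d$ attributes are often consecutive samples in time. Stationary signals then have covariance matrices in the $d$-dimensional space $\mathcal T$ of symmetric Toeplitz matrices. We now determine which non-stationary signals can be admitted alongside them.

Let $A^{\uparrow}$ and $A^{\downarrow}$ be the leading and trailing principal submatrices of $A$ of order $d-1$. Define a displacement operator (cf. [21]) and the *fading cone* by

$$\mathcal D(A):=A^{\uparrow}-A^{\downarrow},\qquad \mathcal K:=\{A:\mathcal D(A)\succeq0\}.$$

A covariance matrix lies in $\mathcal K$ precisely when no filter of length $d-1$ outputs more power when it is applied one sample later. The kernel of $\mathcal D$ is $\mathcal T$. Reversing the order of the coordinates maps $\mathcal K$ onto $-\mathcal K$.

**Theorem 3.** *A solid class $\mathcal C\supset\mathcal T$ is $r$-exact for all $r=1,\dots,d-1$ if and only if $\mathcal C\subset\mathcal K$ or $\mathcal C\subset-\mathcal K$. The cone $\mathcal K$ is itself a solid class. For every $r$, all its instances satisfy Assumption 1 with*

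$$C=\frac{1}{d-1}\operatorname{diag}(d-1,\dots,1,0),\qquad\kappa=\frac1{d-1}.$$

*Hence Algorithm 1 solves them to accuracy $\varepsilon$ in $\mathcal O(r^{3/2}d^2L/\varepsilon)$ iterations.*

*Proof.* **Sufficiency.** By Cauchy interlacing and Weyl's inequality, every symmetric $A$ satisfies

$$\lambda_r(A)\ge\lambda_r(A^{\uparrow})\ge\lambda_r(A^{\downarrow})+\lambda_{\min}(\mathcal D(A))\ge\lambda_{r+1}(A)+\lambda_{\min}(\mathcal D(A)). \tag{19}$$

The stated tilt has $\mathcal D(C)=I/(d-1)$. So it is interior to $\mathcal K$, and (19) gives Assumption 1 for every instance from $\mathcal K$. By Theorem 1, $\mathcal K$ is $r$-exact for all $r$. The same holds for $-\mathcal K$ by time reversal, and hence for every subclass of either cone.

**Necessity.** Let $\mathcal C\supset\mathcal T$ be solid and $r$-exact for all $r$. By Theorem 2, no matrix in $\operatorname{int}\mathcal C$ has a repeated eigenvalue. Adding a Toeplitz matrix preserves $\operatorname{int}\mathcal C$. A dimension count shows that $\mathcal D$ maps onto the symmetric matrices of order $d-1$. Hence $\Omega:=\mathcal D(\operatorname{int}\mathcal C)$ is open and convex.

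It suffices to prove that

$$a^TDa\ne0\qquad\text{for all }D\in\Omega\text{ and }a\in\mathbb R^{d-1}\setminus\{0\}. \tag{20}$$

Indeed, (20) makes every matrix in $\Omega$ definite, and convexity forces a common sign. Since $\mathcal C$ is the closure of its interior, it then lies in $\mathcal K$ or in $-\mathcal K$.

For $a\in\mathbb R^{d-1}\setminus\{0\}$, define the non-zero vectors

$$u_a=\begin{pmatrix}a\\0\end{pmatrix}-\begin{pmatrix}0\\a\end{pmatrix},\qquad v_a=\begin{pmatrix}a\\0\end{pmatrix}+\begin{pmatrix}0\\a\end{pmatrix}.$$

Let $\mathbf 1$ be the all-ones vector. For every symmetric $M$,

$$v_a^TMu_a=a^T\mathcal D(M)a,\qquad \mathbf 1^Tu_a=0. \tag{21}$$

So the linear map $T\mapsto Tu_a$ sends $\mathcal T$ into the hyperplane $v_a^\perp$. Call $a$ *regular* if this map has rank $d-1$, so that its range is all of $v_a^\perp$.

The first coordinate vector is regular. For this $a$, the equation $Tu_a=0$ says that the first two columns of $T$ agree, which forces $T$ to be a multiple of $\mathbf 1\mathbf 1^T$. Thus some minor of order $d-1$ of the map is a non-zero polynomial in $a$, and regular vectors are dense.

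Suppose that (20) fails at $(D_0,a_0)$. Choose a regular $a$ so close to $a_0$ that

$$D:=D_0-\frac{a^TD_0a}{\|a\|^2}I\in\Omega .$$

Then $a^TDa=0$. Pick $A\in\operatorname{int}\mathcal C$ with $\mathcal D(A)=D$. By (21), $Au_a\in v_a^\perp$. By regularity, some $T\in\mathcal T$ has $Tu_a=-Au_a$. The matrix $H=A+T$ lies in $\operatorname{int}\mathcal C$ and satisfies $Hu_a=0$.

We now create a second null vector. The subspace $u_a^\perp$ is invariant under $H$ and contains $\mathbf 1$. Let $H_0$ be the restriction of $H$ to this subspace, and let $\Pi$ be the orthogonal projection onto it. The rational function

$$\beta(t)=\mathbf 1^T(H_0+tI)^{-1}\mathbf 1$$

is positive for large $t$, so it has finitely many zeros. Choose a small $t$ such that $H_0+tI$ is invertible, $\beta(t)\ne0$, and $H+t\Pi\in\operatorname{int}\mathcal C$. Since $\mathbf 1\mathbf 1^T\in\mathcal T$, the matrix

$$H+t\Pi-\beta(t)^{-1}\mathbf 1\mathbf 1^T$$

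also lies in $\operatorname{int}\mathcal C$. It annihilates both $u_a$ and the non-zero vector $(H_0+tI)^{-1}\mathbf 1\in u_a^\perp$. So it has a repeated eigenvalue, a contradiction. This proves (20). ∎

### 4.3. Examples

**Damped signals and sliding windows.** Let $x=(1,z,\dots,z^{d-1})^T$ with $z\in\mathbb C$ and $|z|\le1$, and let $\hat x$ consist of its first $d-1$ entries. Up to scale, a damped sinusoid with pole $z$ and uniformly random phase has covariance matrix $\operatorname{Re}(xx^*)$. This matrix lies in $\mathcal K$, because

$$\mathcal D(\operatorname{Re}(xx^*))=(1-|z|^2)\operatorname{Re}(\hat x\hat x^*)\succeq0 .$$

So Theorem 3 applies when each group is a sum of uncorrelated damped sinusoids and stationary noise.

Next, take any finite record $c_1,\dots,c_m$ and pad it with zeros at the end. Let the samples of a group be the windows $x_t=(c_t,\dots,c_{t+d-1})^T$ for $t=1,\dots,m$. The displacement telescopes to $\mathcal D(\sum_tx_tx_t^T)=\hat x_1\hat x_1^T\succeq0$. Hence Theorem 3 applies to any number of such records, without a statistical model.

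**Instances with many poor local maximizers.** Let $r=1$, $n=d$, and $0<\theta\le\frac12$. Choose distinct $z_1,\dots,z_d\in(0,\theta]$, and set $A_i=x_ix_i^T\in\mathcal K$ with $x_i=(1,z_i,\dots,z_i^{d-1})^T$. The first coordinate vector shows that $\Phi^*\ge1$.

The $x_i$ are linearly independent. So each of the $2^d$ sign patterns of $(x_i^Tu)_i$ defines a non-empty open cell of the unit sphere. The function $\Phi$ is positive in each cell and zero on its boundary, so every cell contains a local maximizer. If $x_i^Tu$ and $x_j^Tu$ have opposite signs, then

$$\Phi(u)\le\tfrac14\|x_i-x_j\|^2\le\tfrac14\sum_{t\ge1}\theta^{2t}\le\theta^2/3 .$$

Thus at least $2^d-2$ local maximizers have value at most $\theta^2\Phi^*/3$. With suitable weights, each is an exact stationary point in the sense of [1]. By Theorem 3, the values generated by Algorithm 1 nevertheless converge to $\Phi^*$.

**A common dominant subspace.** Suppose that some $W\in\mathcal S$ satisfies $\sigma(W,A_i)\ge0$ for all $i$, with $\sigma$ as in (11). That is, in each group, every direction in the range of $W$ has at least as much variance as every direction orthogonal to it. The cross-covariances are unrestricted, as in the $\tan2\theta$ theorem of Davis and Kahan [22].

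The function $\sigma(W,\cdot)$ is concave and positively homogeneous, and the Courant–Fischer theorem gives $\operatorname{gap}_r\ge\sigma(W,\cdot)$. So Assumption 1 holds with $C=WW^T$ and $\kappa=1$. Given $W$, Algorithm 1 needs $\mathcal O(r^{3/2}L/\varepsilon)$ iterations, which depends on $d$ and $n$ only through $L$.

**Starting from ordinary PCA.** Suppose that $g:=\min_{y\in\Delta}\operatorname{gap}_r(A(y))>0$. By Theorem 2, this holds whenever the $A_i$ are interior to some $r$-exact solid class. Take the pooled covariance $C=A(y_0)/L$ as the tilt. Every matrix in Assumption 1 then has the form $A(y)/L$ with $y\in\Delta$, so the assumption holds for any $0<\kappa\le g/L$. In this case, Algorithm 1 starts from ordinary PCA and needs only a lower bound on $g$, with no other knowledge of the class.

## 5. Conclusion

We showed that a tilted, extrapolated variant of ARPGDA solves FPCA globally in $\mathcal O(\varepsilon^{-1})$ iterations on every solid class where SDR is exact, given an interior point of the class. We characterized these classes by the absence of eigenvalue crossings in their interior. Among the solid classes that contain all Toeplitz matrices and are exact at every rank, the fading cone and its time reversal are the only maximal ones.

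The analysis does not cover unmodified ARPGDA, and it does not characterize exact classes with empty interior. We do not claim that the dependence on $r$, $\kappa$, or $\varepsilon$ is optimal, and we have not tested the algorithm numerically.
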